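\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bvec}[1]{\boldsymbol{\mathrm{#1}}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\nMM}{n_{\mathrm{MM}}}
\newcommand{\nop}{n_{\mathrm{op}}}

\begin{document}

\title{Recursive Representation of the Fermi Operator with Asymptotically
Optimal Temperature Dependence and Polylogarithmic Cost in the Number of Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a representation of the Fermi operator whose cost is the sum of a
temperature term and an accuracy term. Let the spectrum of
$\beta(\bvec{H}-\mu)$ lie in $[-a,b]$ with $3\le a\le b$. We work in exact
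arithmetic with precomputed scalar coefficients, and linear combinations of
matrices are not counted. Then $D\ge3$ digits can be obtained with
$\log_2\sqrt{ab}+\Or((\ln\ln b)^2)+\Or((\ln D)^2/\ln\ln D)$ matrix
multiplications, and every scheme of this kind needs at least
$\log_2\sqrt{ab}+\log_2D-8$. If linear solves are also allowed,
$\log_2\ln a+\Or((\ln D)^2/\ln\ln D)$ operations suffice for every $b$, and
$\log_2\ln a+\log_2D-3$ are necessary when $a\ge9D^2$.
\end{abstract}

\maketitle

\section{Introduction}

At finite temperature, the density matrix of independent electrons is the
Fermi-Dirac function of the one-particle Hamiltonian $\bvec{H}$. A Fermi
operator expansion (FOE) builds this matrix from $\bvec{H}$ by matrix
arithmetic. It needs neither eigenvectors nor a spectral gap, and so it applies
to metals. Its cost is usually measured by the number of matrix multiplications
or linear solves. This number depends on $\beta\Delta\eps$, the inverse
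temperature times the spectral width, and on the number $D$ of correct digits.

The dependence on temperature has been lowered in several steps. The Chebyshev
FOE \cite{GC} is linear in $\beta\Delta\eps$. Fast polynomial summation
\cite{Liang} gives the power $1/2$, and the hybrid method of Ref.~\cite{CKP}
gives the power $1/3$. The multipole representation of Lin, Lu, Car and E
\cite{LLCE} needs $\Or(\ln\beta\Delta\eps\cdot\ln\ln\beta\Delta\eps)$
multiplications at fixed accuracy, with multipoles whose order grows linearly in
$D$. Niklasson's implicit purification \cite{Niklasson} needs
$\Or(\ln\beta\Delta\eps)$ linear solves at fixed accuracy. The pole expansion of
Ref.~\cite{LLYE} has $\Or(D\ln\beta\Delta\eps)$ poles, and Moussa \cite{Moussa}
replaced $\Delta\eps$ in this count by the width of the occupied spectrum.
Recursive polynomial expansions are well developed at zero temperature
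\cite{Rubensson,RJL}. They have recently been extended to finite temperature by
fitting their coefficients numerically \cite{Kowalski}.

The dependence on $D$ is already an issue on a fixed interval, where the problem
is essentially that of computing the exponential. Taylor series with scaling and
squaring take $\Or(D^{1/3})$ multiplications \cite{PS,Smith}. Methods based on
the arithmetic-geometric mean \cite{Brent} take a power of $\ln D$ rational
operations \cite{BB}; see Ref.~\cite{TT} for a recent $\Or((\ln D)^3)$
construction for $\tanh$. The best published bound we know is Ahrendt's
$\Or((\ln D)^2)$ \cite{Ahrendt}. Combined with repeated squaring, it would give
the Fermi operator in $\Or(\ln\beta\Delta\eps+(\ln D)^2)$ operations, divisions
included.

In this paper we improve both terms of this estimate. Suppose that the spectrum
of $\beta(\bvec{H}-\mu)$ lies in $[-a,b]$ with $3\le a\le b$, and that $D\ge3$.
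We show that
\begin{equation*}
\log_2\sqrt{ab}+\Or\bigl((\ln\ln b)^2\bigr)
+\Or\Bigl(\frac{(\ln D)^2}{\ln\ln D}\Bigr)
\end{equation*}
multiplications suffice, with no division. If linear solves are allowed, the
first two terms can be replaced by $\log_2\ln a$. This is exponentially smaller
than the number of solves in the expansions above. In both cases we prove that
the leading temperature term cannot be reduced, even by a constant factor. The
accuracy term is not shown to be optimal: our lower bound for it is $\log_2D$.
All results assume exact arithmetic and precomputed scalars. As in
Ref.~\cite{LLCE}, and unlike in Ref.~\cite{Ahrendt}, additions and
multiplications by scalars are not counted.

Section~\ref{sec:rep} states the two theorems and derives the representation.
Section~\ref{sec:cost} counts the operations and proves the lower bounds.
Section~\ref{sec:ex} specializes the bounds to three situations, and
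Section~\ref{sec:con} discusses what remains open. The facts about theta
functions that we use are proved in the Appendix.

\section{Recursive representation for the Fermi operator}
\label{sec:rep}

Let $\bvec{H}$ be Hermitian and let $\mu$ be the chemical potential. The Fermi
operator is
\begin{equation}
\bvec{\rho}=2f(\bvec{X}),\qquad f(x)=\frac{1}{1+e^x},\qquad
\bvec{X}=\beta(\bvec{H}-\mu).
\end{equation}
We assume that the spectrum of $\bvec{X}$ lies in a known interval $[-a,b]$. By
enlarging the interval and using $f(-x)=1-f(x)$, we may take $3\le a\le b$. If
the interval is tight, then $a+b=\beta\Delta\eps$.

A \emph{scheme} starts from $\bvec{I}$ and $\bvec{X}$. Each operation takes two
real linear combinations $\bvec{U}_1,\bvec{U}_2$ of the matrices obtained so
far. It forms $\bvec{U}_1\bvec{U}_2$ or, if linear solves are allowed, possibly
$\bvec{U}_2^{-1}\bvec{U}_1$. The output $\widehat{\bvec{\rho}}$ is a final linear
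combination. The coefficients may depend on $a,b,D$, but not on $\bvec{X}$. We
require that the scheme be well defined, and that
$\|\widehat{\bvec{\rho}}-\bvec{\rho}\|_2\le10^{-D}$, for every Hermitian
$\bvec{X}$ with spectrum in $[-a,b]$. By the spectral theorem this is a problem
of uniform approximation on $[-a,b]$, so we work with a scalar variable $x$.

Let $\nMM$ be the least number of operations when only multiplications are
allowed. Let $\nop$ be the least number when linear solves are allowed as well.
We write
\begin{equation}
E(t)=\frac{(\ln t)^2}{\ln\ln t},\qquad t\ge3.
\end{equation}
Note that $E(t)\ge\ln t$, and that $E(s)=\Or(E(t))$ if $3\le s=\Or(t)$. The
constant $C$ and the constants in $\Or(\cdot)$ are absolute.

\begin{theorem}\label{thm:mm}
For $3\le a\le b<\infty$ and $D\ge3$,
\begin{equation*}
\log_2\sqrt{ab}+\log_2D-8\;\le\;\nMM\;\le\;
\log_2\sqrt{ab}+C(\ln\ln b)^2+CE(D).
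\end{equation*}
\end{theorem}

\begin{theorem}\label{thm:op}
For finite $a\ge3$, $a\le b\le\infty$ and $D\ge3$,
\begin{equation*}
\nop\le\log_2\ln a+CE(D).
\end{equation*}
If $a\ge9D^2$, then $\nop\ge\log_2\ln a+\log_2D-3$.
\end{theorem}

The idea is to write $f(x)\approx f(g(x))$, where $g$ is almost the identity near
the chemical potential and compresses the rest of the spectrum into a short
interval. Building $g$ requires only a crude approximation of the sign function.
High accuracy is needed only on the short interval, which we treat first.

We use the Newton-Schulz polynomials for the reciprocal,
\begin{equation*}
r_j(z)=\prod_{i=0}^{j-1}\bigl(1+(1-z)^{2^i}\bigr),\qquad
z\,r_j(z)=1-(1-z)^{2^j}.
\end{equation*}
The polynomial $r_j$ costs at most $2j$ multiplications, and
\begin{equation}\label{eq:rec}
1-e^{-2^j/\kappa}\le z\,r_j(z)\le1\qquad\text{for }1/\kappa\le z\le1.
\end{equation}
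Below, $n\ge3$ is a real parameter and $e^{-n}$ is the tolerance.

\subsection{The exponential function}

Following Brent \cite{Brent}, we obtain the exponential by inverting a fast
logarithm. The logarithm comes from the classical Landen transformation of theta
functions \cite{PiAGM}. We keep the modulus fixed and let the argument vary, so
that all square roots are absorbed in the scalar coefficients.

\begin{lemma}\label{lem:log}
There is a polynomial $L_n$, computable with $\Or(\ln n)$ multiplications, such
that $\abs{L_n(w)-\ln w}\le e^{-n}$ for $1/2\le w\le2$.
\end{lemma}

\begin{proof}
For $t>0$ and real $u$, put
\begin{equation}\label{eq:theta}
A_t(u)=\sum_{k\ \mathrm{even}}e^{-tk^2+ku},\qquad
B_t(u)=\sum_{k\ \mathrm{odd}}e^{-tk^2+ku},
\end{equation}
where $k$ runs over integers of both signs. Let $T$ be a power of two with
$2n+4\le T<4n+8$. Put $t_j=2^{-j}T$ and $J=2\log_2T$, so that $t_J=1/T$. Define
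functions of $u$ by $P_0=1$, $Q_0=2e^{-T}\cosh u$ and
\begin{equation}\label{eq:PQ}
P_{j+1}=\frac{P_j^2+Q_j^2}{A_{t_{j+1}}(0)},\qquad
Q_{j+1}=\frac{2P_jQ_j}{B_{t_{j+1}}(0)}.
\end{equation}
By Lemma~\ref{lem:theta}(i) of the Appendix, $A_{t_j}$ and $B_{t_j}$ obey the
same recursion. All its terms are positive. Hence Lemma~\ref{lem:theta}(iii) and
induction give
\begin{equation}\label{eq:rel}
\exp(-2^je^{-2T})\le\frac{P_j}{A_{t_j}},\ \frac{Q_j}{B_{t_j}}\le1
\qquad\text{for }\abs{u}\le1.
\end{equation}
Let $F=\ln P_J$. Since $2^J=T^2$, Eq.~\eqref{eq:rel} and
Lemma~\ref{lem:theta}(iv) yield
\begin{equation*}
\Bigl\lvert F(u)-\frac{Tu^2}{4}-\frac12\ln\frac{\pi T}{4}\Bigr\rvert
\le(T^2+6)e^{-2T}\le e^{-T}\qquad\text{for }\abs{u}\le1.
\end{equation*}
The function $P_J$ is a sum of exponentials with nonnegative coefficients, so $F$
is convex. Thus $F'(u)$ lies between the backward and forward difference
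quotients of $F$ with step $\sigma=e^{-T/2}$. For $\abs{u}\le\ln2$ this gives
$\abs{F'(u)-Tu/2}\le T\sigma/4+2e^{-T}/\sigma$, and therefore
\begin{equation}\label{eq:logder}
\Bigl\lvert\frac2T\,\frac{P_J'(u)}{P_J(u)}-u\Bigr\rvert
\le2e^{-T/2}\le\frac{e^{-n}}{2}.
\end{equation}

It remains to evaluate this quotient from $w=e^u$. The values of $P_J$ vary too
widely for a direct use of Eq.~\eqref{eq:rec}, so we normalize at each step. Let
$v_j=(P_j,Q_j,P_j',Q_j')$ and $c_j=A_{t_{j+1}}(0)/B_{t_{j+1}}(0)$.
Differentiating Eq.~\eqref{eq:PQ}, we see that $v_{j+1}$ is a positive multiple
of $\Psi_j(v_j)$, where
\begin{equation*}
\Psi_j(P,Q,P',Q')=\bigl(P^2+Q^2,\ 2c_jPQ,\ 2(PP'+QQ'),\ 2c_j(P'Q+PQ')\bigr).
\end{equation*}
This map is homogeneous, and the quotient in Eq.~\eqref{eq:logder} is unchanged
when $v_J$ is rescaled. It therefore suffices to compute positive multiples
$\hat v_j=(\hat P_j,\hat Q_j,\hat P_j',\hat Q_j')$ of $v_j$. The factors may
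depend on $w$; they are never differentiated. We arrange that
$\hat P_j\in[1/4,1]$, starting from
\begin{equation*}
\hat v_0=\frac w2\,v_0=\frac12\bigl(w,\ e^{-T}(w^2+1),\ 0,\ e^{-T}(w^2-1)\bigr).
\end{equation*}
By Eq.~\eqref{eq:rel} and Lemma~\ref{lem:theta}(ii), $Q_j/P_j\le5$ for
$\abs{u}\le\ln2$ and $j\le J$. If $\hat P_j\in[1/4,1]$, it follows that
$z=(\hat P_j^2+\hat Q_j^2)/26$ lies in $[1/416,1]$. We set
$\hat v_{j+1}=r_9(z)\Psi_j(\hat v_j)/26$. Then $\hat P_{j+1}=z\,r_9(z)$ lies in
$[1/4,1]$ by Eq.~\eqref{eq:rec}. Each step costs $\Or(1)$ multiplications.

Finally, let $L_n=(2/T)\hat P_J'\,r_i(\hat P_J)$, where $i$ is the least integer
with $2^i\ge4(n+1)$. The quantity $(2/T)P_J'/P_J$ has modulus at most one, so
this last step adds an error of at most $e^{-n-1}$. The total cost is
$\Or(J+i)=\Or(\ln n)$.
\end{proof}

Newton's method would call $L_n$ about $\log_2n$ times. However, a Taylor
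correction of order $(\ln n)^2$ costs no more than one call, and it reduces the
number of calls. Corrections of higher order are classical in multiple-precision
arithmetic \cite{Brent2}.

\begin{lemma}\label{lem:exp}
There is a polynomial $Y_n$, computable with $\Or(E(n))$ multiplications, such
that $Y_n(x)\in[1/2,2]$ and $\abs{\ln Y_n(x)-x}\le e^{-n}$ for $\abs{x}\le1/2$.
\end{lemma}

\begin{proof}
Let $k=\lceil(\ln n)^2\rceil\ge2$, and let $\tau$ be the Taylor polynomial of the
exponential of degree $2k$. It costs $\Or(\sqrt k)=\Or(\ln n)$ multiplications by
the Paterson-Stockmeyer method \cite{PS}: one forms the first
$\lceil\sqrt k\rceil$ powers of the argument and applies Horner's rule in the
last of them. For $\abs{\delta}\le1/2$, Taylor's theorem gives
$\abs{e^{-\delta}\tau(\delta)-1}\le\abs{\delta}^{2k+1}/2$. Hence $\tau(\delta)>0$
and
\begin{equation}\label{eq:taylor}
\abs{\ln\tau(\delta)-\delta}\le\abs{\delta}^{2k+1}.
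\end{equation}
Define
\begin{equation*}
y_0=\tau(x),\qquad\delta_i=x-L_{n+1}(y_i),\qquad y_{i+1}=y_i\,\tau(\delta_i).
\end{equation*}
We claim that $y_i>0$ and that $d_i=x-\ln y_i$ satisfies
$\abs{d_i}\le\eta_i$, where $\eta_i=\max(e^{-n},8^{-k^i})\le1/8$.

For $i=0$ this follows from Eq.~\eqref{eq:taylor}. Suppose that it holds for $i$.
Then $\abs{\ln y_i}\le5/8$, so $y_i\in[1/2,2]$ and Lemma~\ref{lem:log} applies.
It gives $\abs{\delta_i-d_i}\le e^{-n}/2$, and so $\abs{\delta_i}\le3\eta_i/2$.
Since $d_{i+1}=(d_i-\delta_i)+(\delta_i-\ln\tau(\delta_i))$, we obtain
\begin{equation*}
\abs{d_{i+1}}\le\frac{e^{-n}}2+\frac{3\eta_i}{2}\Bigl(\frac{9\eta_i^2}{4}\Bigr)^k
\le\frac{e^{-n}+\eta_i^k}{2}\le\eta_{i+1}.
\end{equation*}
This proves the claim. We take $Y_n=y_i$ with $i=\lceil\ln n/\ln k\rceil$, for
which $\eta_i=e^{-n}$. There are $\Or(\ln n/\ln\ln n)$ steps, each of cost
$\Or(\ln n)$.
\end{proof}

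\subsection{Lowering the temperature}

The identity $f(2x)=f(x)^2/[f(x)^2+(1-f(x))^2]$ halves the temperature. It
underlies implicit purification \cite{Niklasson}, where each use requires a
linear solve. We carry the occupation and the vacancy separately, and normalize
their sum only roughly. This introduces no error, because their ratio is not
affected.

\begin{proposition}\label{prop:local}
For $G\ge1$ there is a polynomial $\Phi$ with $\abs{\Phi-f}\le e^{-n}$ on
$[-G,G]$ that is computable with $5\log_2G+\Or(E(n+\ln G))$ multiplications.
\end{proposition}

\begin{proof}
Let $\nu(z)=6-12z+7z^2$, so that $1-z\nu(z)=(1-z)(1-5z+7z^2)$. The last factor is
positive. It is at most $1/2$ on $[1/8,1/4]$, and at most $3z^2$ on $[1/4,1]$.
Since $3z^2(1-z)\le4/9$ for $z\ge0$, we have
\begin{equation}\label{eq:nu}
1/2\le z\nu(z)\le1\qquad\text{for }1/8\le z\le1.
\end{equation}
Let $s=\lceil\log_2(2G)\rceil$ and $y=Y_{n+s}(2^{-s}x)$. Starting from
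$(p_0,q_0)=(1/3,y/3)$, define
\begin{equation}
(p_{j+1},q_{j+1})=\nu(p_j^2+q_j^2)\,(p_j^2,\ q_j^2).
\end{equation}
Each step takes five multiplications. If $p_j,q_j>0$ and $p_j+q_j\in[1/2,1]$,
then $p_j^2+q_j^2\in[1/8,1]$. By Eq.~\eqref{eq:nu}, these properties pass to
$j+1$, and they hold for $j=0$. Moreover $q_s/p_s=y^{2^s}$, so that
\begin{equation*}
\frac{p_s}{p_s+q_s}=f(2^s\ln y),\qquad
\abs{2^s\ln y-x}\le2^se^{-n-s}\le e^{-n}.
\end{equation*}
As $\abs{f'}\le1/4$, this quotient is within $e^{-n}/4$ of $f(x)$. We take
$\Phi=p_s\,r_i(p_s+q_s)$, where $i$ is the least integer with $2^i\ge2(n+1)$. By
Eq.~\eqref{eq:rec}, the additional error is at most $e^{-n-1}$.
\end{proof}

With $G=b$, Proposition~\ref{prop:local} is already a complete FOE. Halving the
temperature adds five steps of multiplication to its main loop, whatever the
accuracy. The corresponding numbers observed in Ref.~\cite{LLCE} range from $17$
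to $21$ for $D$ between $2$ and $6$.

\subsection{Compressing the spectrum}

To go further, we apply Proposition~\ref{prop:local} only on a short interval.
The next result reduces the whole problem to two rough functions, a step $S$ and
a window $V$.

\begin{proposition}\label{prop:clip}
Let $K\ge n$. Suppose that functions $S$ and $V$ have been computed that satisfy,
on $[-a,b]$,
\begin{equation}\label{eq:SV}
\begin{aligned}
&\abs{S}\le K, &&\quad S\sgn x\ge n\ \text{ for }\abs{x}\ge n,\\
&0\le V\le1,\quad\abs{x}V\le K, &&\quad V\ge1/2\ \text{ for }\abs{x}\le n.
\end{aligned}
\end{equation}
Then $\Or(\ln K+E(n+\ln K))$ further multiplications give $f$ on $[-a,b]$ with
error at most $2e^{-n}$.
\end{proposition}

\begin{proof}
Let $M$ be the least power of two with $M\ge2(n+\ln K)$, so that $M\le8K$. Put
\begin{equation}
W=1-(1-V)^M,\qquad g=Wx+(1-W)S.
\end{equation}
This takes $\Or(\ln K)$ multiplications. We have $0\le W\le\min(1,MV)$, and hence
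$\abs{g}\le(M+1)K\le9K^2$.

If $\abs{x}\le n$, then
$\abs{g-x}=\abs{S-x}(1-V)^M\le2K\,2^{-M}\le2e^{-n}$. If $\abs{x}\ge n$, then $g$
is a convex combination of $x$ and $S$, so $g\sgn x\ge n$. In that case $f(g)$
and $f(x)$ both lie in $[0,e^{-n}]$ or both lie in $[1-e^{-n},1]$. In all cases
$\abs{f(g)-f(x)}\le e^{-n}$. The result is $\Phi(g)$, where $\Phi$ is given by
Proposition~\ref{prop:local} with $G=9K^2$.
\end{proof}

From now on we take $n=3D$, so that $4e^{-n}\le10^{-D}$. Our representation of
the Fermi operator is then
\begin{equation}\label{eq:rep}
\widehat{\bvec{\rho}}=2\Phi\Bigl(\bvec{X}+\bigl(S(\bvec{X})-\bvec{X}\bigr)
\bigl(\bvec{I}-V(\bvec{X})\bigr)^M\Bigr),\qquad
\|\widehat{\bvec{\rho}}-\bvec{\rho}\|_2\le10^{-D}.
\end{equation}

\section{Operation count and error analysis}
\label{sec:cost}

We now construct $S$ and $V$, first with multiplications alone and then with
linear solves. The lower bounds are proved last.

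\subsection{Matrix multiplications only}

The basic step folds the spectrum with a Chebyshev polynomial. It is in the
spirit of the scale-and-fold method used at zero temperature \cite{Rubensson}.

\begin{lemma}\label{lem:fold}
Let $0<\alpha\le\omega$ and $c=1/808$. There is a polynomial
$\varphi_{\alpha,\omega}$, computable with at most
$\frac12\log_2(\omega/\alpha)+1$ multiplications, such that for
$-\alpha\le y\le\omega$
\begin{equation*}
c\min(\abs{y}/\alpha,1)\le\varphi_{\alpha,\omega}(y)\sgn y
\le\min(\abs{y}/\alpha,1),\qquad\varphi_{\alpha,\omega}(0)=0.
\end{equation*}
\end{lemma}

\begin{proof}
Choose $N=2^j$ with $1\le N^2\alpha/\omega<4$. The Chebyshev polynomial $T_N$
costs $j$ multiplications, since $T_{2k}=2T_k^2-1$. Put
\begin{equation*}
\xi(y)=1+2(\alpha-y)/\omega,\qquad\phi(y)=T_N(\xi(0))-T_N(\xi(y)).
\end{equation*}
For $\abs{y}\le\alpha$ we can write $\xi(y)=\cosh s$ with $s\ge0$ and
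$s^2/2\le4\alpha/\omega$, so that $Ns<6$. Then
$T_N'(\xi)=N\sinh(Ns)/\sinh s$ lies between $N^2$ and $N^2\cosh6$. Consequently
$2\le\alpha\phi'(y)\le8\cosh6<1614$. For $\alpha\le y\le\omega$ we have
$\abs{\xi(y)}\le1$, and so
$\phi(y)=\phi(\alpha)+1-T_N(\xi(y))\in[2,1616]$. We take
$\varphi_{\alpha,\omega}=\phi/1616$.
\end{proof}

Lemma~\ref{lem:fold} shortens one side of the spectrum by a factor of four per
multiplication. Applied to $x^2$, it also gives a window, with which both sides
can be shortened at once.

\begin{lemma}\label{lem:step}
There are a number $K_0\ge1$ with $\ln K_0=\Or(1+\ln\ln a)$ and a polynomial $h$
with $h(0)=0$ such that
\begin{equation}\label{eq:h}
K_0^{-1}\min(\abs{x},1)\le h(x)\sgn x\le\min(\abs{x},1)\qquad\text{on }[-a,b].
\end{equation}
The polynomial $h$ is computable with $\log_2\sqrt{ab}+\Or(1+(\ln\ln a)^2)$
multiplications.
\end{lemma}

\begin{proof}
For $R\ge3$, let $k$ be the least power of two with $ck\ge\ln R$, and put
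$R'=\sqrt{2kR}$. There is an absolute constant $R_*\ge3$ such that
$R'\le R^{2/3}$ for all $R\ge R_*$. For such $R$ define, on $[-R,R]$,
\begin{equation*}
U(x)=\bigl(1-\varphi_{R'^2,R^2}(x^2)\bigr)^k,\qquad
\psi_R(x)=\frac x2\bigl(U(x)+R^{-1/2}\bigr).
\end{equation*}
The cost of $\psi_R$ is at most $\log_2(R/R')+\log_2k+3$. By
Lemma~\ref{lem:fold}, $0\le U\le1$. Moreover $U\ge1-kx^2/R'^2\ge1/2$ for
$\abs{x}\le\sqrt R$, and $U\le e^{-ck}\le1/R$ for $\abs{x}\ge R'$.

It follows that $\abs{\psi_R}\le\abs{x}$ everywhere, and that
$\abs{\psi_R}\le(1+\sqrt R)/2\le R'$ for $\abs{x}\ge R'$. From below,
$\abs{\psi_R}\ge\abs{x}/4$ for $\abs{x}\le\sqrt R$, and $\abs{\psi_R}\ge1/2$ for
$\abs{x}\ge\sqrt R$. Thus
\begin{equation}\label{eq:psi}
\tfrac14\min(\abs{x},1)\le\psi_R(x)\sgn x\le\min(\abs{x},R')
\qquad\text{on }[-R,R].
\end{equation}

Now let $x_0=a\,\varphi_{a,b}(x)$ and $R_0=a$. Then $x_0$ has the sign of $x$,
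and $c\min(\abs{x},1)\le\abs{x_0}\le\min(\abs{x},R_0)$. As long as $R_i\ge R_*$,
set $x_{i+1}=\psi_{R_i}(x_i)$ and $R_{i+1}=R_i'$. Since $R_{i+1}\le R_i^{2/3}$,
the process stops after $m=\Or(1+\ln\ln a)$ steps. By Eq.~\eqref{eq:psi},
\begin{equation*}
c\,4^{-m}\min(\abs{x},1)\le x_m\sgn x\le\min(\abs{x},R_*)
\le R_*\min(\abs{x},1).
\end{equation*}
We take $h=x_m/R_*$ and $K_0=4^mR_*/c$. The terms $\log_2(R_i/R_{i+1})$ in the
cost add up to at most $\log_2a$. The total cost is therefore at most
$\frac12\log_2(b/a)+1+\log_2a+\Or(m(1+\ln\ln a))$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mm}]
Let $N$ be the least power of two with $N\ge K_0^2\ln b$, and put
$\ell=n\sqrt{2N}$. If $x\in[-a,b]$, then $x/\ell\in[-a,b]$. We evaluate
$h(x/\ell)$ once and set
\begin{equation*}
S=\ell K_0\,h(x/\ell),\qquad V=\bigl(1-h(x/\ell)^2\bigr)^N,\qquad K=\ell K_0.
\end{equation*}
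By Eq.~\eqref{eq:h}, $\min(\abs{x},\ell)\le S\sgn x\le K$ and $0\le V\le1$. For
$\abs{x}\le n$ we have $V\ge1-Nn^2/\ell^2=1/2$. For $\abs{x}\ge\ell$ we have
$V\le e^{-N/K_0^2}\le1/b$, so $\abs{x}V\le\ell\le K$ throughout. Hence
Eq.~\eqref{eq:SV} holds.

Both $\ln N$ and $\ln K$ are $\Or(\ln n+\ln\ln b)$. Since
$n+\ln K=\Or(\max(n,\,3+\ln\ln b))$, we also have
$E(n+\ln K)=\Or(E(n)+(\ln\ln b)^2)$. Adding the costs in Lemma~\ref{lem:step} and
Proposition~\ref{prop:clip}, with $n=3D$, gives the bound.
\end{proof}

\subsection{Multiplications and linear solves}

Here the step $S$ comes from the scaled Newton iteration for the square root
\cite{Ninomiya}. The fast convergence of such composite rational functions is
known from the zero temperature problem \cite{NF}.
Proposition~\ref{prop:clip} carries it over to finite temperature.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:op}]
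We work on $[-a,\infty)$. Put
\begin{equation*}
y=\frac{x}{1+x/(2a)},\qquad w=1+y^2.
\end{equation*}
Then $y$ has the sign of $x$, and
$\frac23\min(\abs{x},a)\le\abs{y}\le2\min(\abs{x},a)$. In particular
$1\le\sqrt w\le3a\le a^2$. Let $\kappa_j=a^{2^{-j}}$, $s_0=a$ and
\begin{equation}
s_{j+1}=\frac{1}{2\sqrt{\kappa_j}}\Bigl(s_j+\frac{w}{s_j}\Bigr).
\end{equation}
Each step is one linear solve. The ratio $\sigma_j=s_j/\sqrt w$ satisfies
$\sigma_{j+1}=(\sigma_j+\sigma_j^{-1})/(2\sqrt{\kappa_j})$. Since
$\sigma_0\in[1/\kappa_0,\kappa_0]$, induction gives
$\sigma_j\in[1/\kappa_j,\kappa_j]$ for all $j$. For $J=\lceil\log_2\ln a\rceil$
we have $\kappa_J\le e$.

The quantity $\abs{y}/\sqrt w$ lies between $\min(\abs{y},1)/\sqrt2$ and
$\min(\abs{y},1)$. Therefore
\begin{equation*}
\tfrac16\min(\abs{x},1)\le\frac{y}{s_J}\sgn x\le6\min(\abs{x},1).
\end{equation*}
It follows that Eq.~\eqref{eq:SV} holds with
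\begin{equation*}
S=\frac{6ny}{s_J},\qquad V=\frac{1}{1+x^2/n^2},\qquad K=36n.
\end{equation*}
All denominators are positive on $[-a,\infty)$, and $S$ and $V$ together take
$J+5$ operations. Proposition~\ref{prop:clip} adds $\Or(E(n))=\Or(E(D))$
multiplications.
\end{proof}

\subsection{Lower bounds}

After $m$ operations, all the functions produced by a scheme can be written over
a common denominator, with numerators and denominator of degree at most $2^m$. To
see this, let $q$ be the common denominator before an operation on $p_1/q$ and
$p_2/q$. After it, one may use $q^2$ for a product and $qp_2$ for a quotient, and
all degrees at most double. If there are no quotients, the functions are
polynomials. So it suffices to bound the degree from below.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mm}]
Let $p$ be a real polynomial of degree $d$ with $\abs{p-f}\le\varepsilon$ on
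$[-a,b]$, where $\varepsilon=10^{-D}/2$. Put $\Lambda=\sqrt{ab}$. Since
$\abs{p}\le2$ on $[-a,b]$, the two inequalities of Bernstein
\cite[Chap.~4]{DL} state that, for $-a<x<b$ and complex $z$,
\begin{equation*}
\abs{p'(x)}\le\frac{2d}{\sqrt{(x+a)(b-x)}},\qquad
\abs{p(z)}\le2e^{d\gamma},
\end{equation*}
where $\gamma\ge0$ is defined by $\cosh\gamma=(\abs{z+a}+\abs{z-b})/(a+b)$.

The first inequality gives $\abs{p'}\le3d/\Lambda$ on $[-1,1]$. Since
$p(-1)-p(1)\ge\tanh(1/2)-2\varepsilon\ge2/5$, we obtain
\begin{equation}\label{eq:low1}
d/\Lambda\ge1/15.
\end{equation}
For the second, observe that
$\abs{a+z}\le(a^2+\abs{a+z}^2)/(2a)=a+\mathrm{Re}\,z+\abs{z}^2/(2a)$, and
similarly $\abs{b-z}\le b-\mathrm{Re}\,z+\abs{z}^2/(2b)$. Thus
$\cosh\gamma\le1+\abs{z}^2/(2\Lambda^2)$, and so $\gamma\le\abs{z}/\Lambda$.

Consider the entire function $\Theta(z)=(1+e^z)p(z)-1$. It satisfies
$\abs{\Theta}\le4\varepsilon<1$ on $[-1,1]$, and
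$\abs{\Theta}\le e^{30+28d/\Lambda}$ for $\abs{z}\le28$. At the first Matsubara
pole, $\Theta(i\pi)=-1$. We substitute $z=(\zeta+\zeta^{-1})/2$ and apply
Hadamard's three circles theorem on $1\le\abs{\zeta}\le e^4$, where
$\abs{z}\le\cosh4<28$. The point $i\pi$ corresponds to
$\abs{\zeta}=\pi+\sqrt{\pi^2+1}<e^2$. Hence
$1\le(4\varepsilon\,e^{30+28d/\Lambda})^{1/2}$, which implies
$2D\le31+28d/\Lambda$. By Eq.~\eqref{eq:low1}, the right side is at most
$493d/\Lambda$. Therefore $2^{\nMM}\ge\Lambda D/256$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:op}]
We use an integral estimate due to Newman \cite{Newman}. For complex $\xi\ne0$
and $0<\ell<a$, the triangle inequality gives
\begin{equation}\label{eq:newman}
\int_\ell^a\biggl\lvert\ln\Bigl\lvert\frac{x+\xi}{x-\xi}\Bigr\rvert\biggr\rvert
\frac{\ud x}{x}
\le\int_0^\infty\ln\frac{x+\abs{\xi}}{\bigl\lvert x-\abs{\xi}\bigr\rvert}\,
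\frac{\ud x}{x}=\frac{\pi^2}{2}.
\end{equation}
For $\xi=0$ the integral on the left vanishes.

Let $r$ be a rational function of degree at most $d$ with
$\abs{r-2f}\le\varepsilon$ on $[-a,a]$, where now $\varepsilon=10^{-D}$. Take
$\ell=3D\le\sqrt a$. For $\ell\le x\le a$ we have $2f(x)\le\varepsilon$, so
$\abs{r(x)}\le2\varepsilon$ and $\abs{2-r(-x)}\le2\varepsilon$. The function
$Z=r/(2-r)$ therefore satisfies, on $[\ell,a]$,
\begin{equation*}
\ln\Bigl\lvert\frac{Z(-x)}{Z(x)}\Bigr\rvert
\ge2\ln\frac{1-\varepsilon}{\varepsilon}\ge4D.
\end{equation*}
It has at most $2d$ zeros and poles in total. We factor $Z$, integrate against
$\ud x/x$ and use Eq.~\eqref{eq:newman}, which gives
$4D\ln(a/\ell)\le\pi^2d$. Since $\ln(a/\ell)\ge\frac12\ln a$, we conclude that
$2^{\nop}\ge D\ln a/8$.
\end{proof}

\section{Examples}
\label{sec:ex}

The following three cases are consequences of the theorems. They are asymptotic
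statements, not numerical experiments.

\subsection{Chemical potential at the center of the band}

Let $a=b=\beta\Delta\eps/2\to\infty$. Theorem~\ref{thm:mm} gives
\begin{equation*}
\nMM=(1+o(1))\log_2\beta\Delta\eps
\qquad\text{uniformly for }3\le D\le\exp\sqrt{\ln\beta\Delta\eps}.
\end{equation*}
Over this whole range, the accuracy does not affect the leading term. In the same
way, Theorem~\ref{thm:op} gives $\nop=(1+o(1))\log_2\ln\beta\Delta\eps$ uniformly
for $3\le D\le\exp\sqrt{\ln\ln\beta\Delta\eps}$.

\subsection{Large spectral width}

Refining a real space grid raises the top of the spectrum, while the occupied
width stays bounded. This is the situation of the one dimensional model in
Ref.~\cite{LLCE}. For fixed $a$ and $D$ and $b\to\infty$,
\begin{equation*}
\nMM=\bigl(\tfrac12+o(1)\bigr)\log_2\beta\Delta\eps,\qquad\nop=\Or(1).
\end{equation*}
The second bound is also a feature of Moussa's pole expansion \cite{Moussa}.

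\subsection{High accuracy}

For fixed $a$ and $b$ and $D\to\infty$, we obtain
$\log_2D-\Or(1)\le\nMM=\Or(E(D))$. In particular $\nMM=o((\ln D)^2)$. The
smallest error attainable with $m$ multiplications is therefore at most
$\exp(-\exp(c'\sqrt{m\ln m}))$ for large $m$, with some $c'>0$.

\section{Conclusion}
\label{sec:con}

We have represented the Fermi operator as a rough compression of the spectrum
followed by an accurate evaluation on a short interval. At fixed accuracy, the
optimal cost is $(1+o(1))\log_2\sqrt{ab}$ multiplications as $b\to\infty$, or
$\log_2\ln a+\Or(1)$ operations when linear solves are allowed. Asking for $D$
digits adds $\Or((\ln D)^2/\ln\ln D)$.

We do not know whether the last term can be reduced to $\Or(\ln D)$. This is
equivalent to computing the exponential to tolerance $e^{-n}$ with $\Or(\ln n)$
multiplications. Indeed, Lemma~\ref{lem:exp} is the only step whose cost is more
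than logarithmic in $n$. Conversely, $e^x=1/f(x)-1$ can be recovered from $f$ on
$[-1/2,1/2]$ with $\Or(\ln n)$ multiplications by Eq.~\eqref{eq:rec}.

Our constants have not been optimized, and those in Lemma~\ref{lem:step} are
large. We have not analyzed rounding errors or the loss of sparsity. In
particular, the linear solves in Theorem~\ref{thm:op} involve matrices that are
in general dense, whereas a pole expansion inverts only shifted copies of
$\bvec{H}$.

\appendix

\section{Landen's transformation and estimates for theta functions}

The following facts about the series \eqref{eq:theta} are classical
\cite{PiAGM}. We include the proofs in our normalization.

\begin{lemma}\label{lem:theta}
Let $t>0$, $T\ge4$, and let $u$ be real.
\begin{enumerate}
\item[(i)] $A_t(u)^2+B_t(u)^2=A_{t/2}(0)A_{t/2}(u)$ and
$2A_t(u)B_t(u)=B_{t/2}(0)B_{t/2}(u)$.
\item[(ii)] $B_t(u)\le2e^{\abs{u}}A_t(u)$.
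\item[(iii)] If $\abs{u}\le1$, then both $A_T(u)$ and $B_T(u)/(2e^{-T}\cosh u)$
lie in $[1,1+e^{-2T}]$.
\item[(iv)] $\abs{\ln A_{1/T}(u)-Tu^2/4-\frac12\ln(\pi T/4)}\le6e^{-2T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The left sides are sums of $e^{-t(k^2+l^2)+(k+l)u}$ over pairs $(k,l)$ of
equal and of opposite parity, respectively. Put $i=k+l$ and $j=k-l$, so that the
summand becomes $e^{-ti^2/2+iu}\,e^{-tj^2/2}$. In the first case $(i,j)$ runs
over all pairs of even integers, and in the second over all pairs of odd
integers.

(ii) The term of odd index $k$ is at most $e^{\abs{u}}$ times the term of even
index $k-\sgn k$. Each even index is used at most twice.

(iii) For $\abs{k}\ge2$ we have $e^{-Tk^2+ku}\le e^{-(2T-1)\abs{k}}$. The terms
with $\abs{k}\ge m$, where $m\ge2$, therefore sum to at most $4e^{-(2T-1)m}$. We
take $m=2$ for $A_T$ and $m=3$ for $B_T$. The relative remainders are at most
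$4e^{2-4T}$ and $2e^{3-5T}$, and both are below $e^{-2T}$.

(iv) Completing the square and applying Poisson summation, we get
\begin{equation*}
A_{1/T}(u)=\sqrt{\frac{\pi T}{4}}\;e^{Tu^2/4}
\Bigl(1+2\sum_{m=1}^\infty e^{-\pi^2m^2T/4}\cos\frac{\pi mTu}{2}\Bigr).
\end{equation*}
The bracket differs from one by at most $2\sum_{m\ge1}e^{-2Tm}\le3e^{-2T}$. The
claim follows, since $\abs{\ln(1+s)}\le2\abs{s}$ for $\abs{s}\le1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GC} S. Goedecker and L. Colombo, Phys. Rev. Lett. \textbf{73}, 122
(1994).

\bibitem{Liang} W. Liang, C. Saravanan, Y. Shao, R. Baer, A. T. Bell, and
M. Head-Gordon, J. Chem. Phys. \textbf{119}, 4117 (2003).

\bibitem{CKP} M. Ceriotti, T. K\"uhne, and M. Parrinello, arXiv:0809.2232 (2008).

\bibitem{LLCE} L. Lin, J. Lu, R. Car, and W. E, Phys. Rev. B \textbf{79}, 115133
(2009); arXiv:0812.4352.

\bibitem{Niklasson} A. M. N. Niklasson, Phys. Rev. B \textbf{68}, 233104 (2003).

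\bibitem{LLYE} L. Lin, J. Lu, L. Ying, and W. E, Chin. Ann. Math. Ser. B
\textbf{30}, 729 (2009).

\bibitem{Moussa} J. E. Moussa, J. Chem. Phys. \textbf{145}, 164108 (2016).

\bibitem{Rubensson} E. H. Rubensson, J. Chem. Theory Comput. \textbf{7}, 1233
(2011).

\bibitem{RJL} E. H. Rubensson, E. Jarlebring, and G. Lorentzon, arXiv:2606.24701
(2026).

\bibitem{Kowalski} S. Kowalski, C. F. A. Negre, A. M. N. Niklasson, K. Barros,
and J. Finkelstein, arXiv:2605.08523 (2026).

\bibitem{PS} M. S. Paterson and L. J. Stockmeyer, SIAM J. Comput. \textbf{2}, 60
(1973).

\bibitem{Smith} D. M. Smith, Math. Comp. \textbf{52}, 131 (1989).

\bibitem{Brent} R. P. Brent, J. Assoc. Comput. Mach. \textbf{23}, 242 (1976).

\bibitem{BB} J. M. Borwein and P. B. Borwein, SIAM Rev. \textbf{30}, 589 (1988).

\bibitem{TT} M. Tang and A. Townsend, arXiv:2602.12390 (2026).

\bibitem{Ahrendt} T. Ahrendt, \emph{Fast computations of the exponential
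function}, in STACS 99, Lecture Notes in Computer Science Vol.~1563 (Springer,
1999).

\bibitem{PiAGM} J. M. Borwein and P. B. Borwein, \emph{Pi and the AGM} (Wiley,
New York, 1987).

\bibitem{Brent2} R. P. Brent, in \emph{Analytic Computational Complexity}
(Academic Press, New York, 1976), p.~151; arXiv:1004.3412.

\bibitem{Ninomiya} I. Ninomiya, Math. Comp. \textbf{24}, 391 (1970).

\bibitem{NF} Y. Nakatsukasa and R. W. Freund, SIAM Rev. \textbf{58}, 461 (2016).

\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}
(Springer, Berlin, 1993).

\bibitem{Newman} D. J. Newman, Michigan Math. J. \textbf{11}, 11 (1964).

\end{thebibliography}

\end{document}
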